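# A SHORT PROOF OF THE BOUNDEDNESS OF THE PERCEPTRON ERROR-CORRECTION PROCEDURE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A short proof is given of the theorem of Block and Levin that the perceptron error-correction procedure, applied to a finite set of vectors, stays bounded whether or not the inequalities can be solved. The proof exhibits an explicit function that no correction can increase. It needs neither compactness nor induction on the dimension, and it yields an explicit bound.

**1. Introduction.** Fix a finite subset $F$ of Euclidean space $E_n$. A *solution* is a vector $w$ satisfying

$$w\cdot\phi>0\qquad\text{for every }\phi\in F.\tag{1}$$

The *error-correction procedure* looks for one by starting from any $A_1\in E_n$ and, as long as some inequality is violated, adding a vector responsible for a violation:

$$A_{i+1}=A_i+\phi_i,\qquad\text{where }\phi_i\in F\text{ and }A_i\cdot\phi_i\le 0.\tag{2}$$

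The choice among the eligible vectors $\phi_i$ is unrestricted. We put $b=\max_{\phi\in F}\|\phi\|$ and suppose that $F$ contains a nonzero vector, since otherwise $A_i$ never moves.

**2. Soluble case.** If a solution $w$ exists, scale it so that $w\cdot\phi\ge b^2$ on $F$. Expanding the square then gives

$$\|A_{i+1}-w\|^2\le\|A_i-w\|^2-b^2,$$

so the procedure stops. This argument appears in [3, §2], where it is credited to Ridgeway. We shall not use it, but it suggests what to look for in general: a function, made from squared distances, that does not increase along (2).

**3. Insoluble case.** Without a solution the procedure runs forever. Nevertheless $\|A_j\|\le\|A_1\|+M$ for a constant $M$ depending only on $F$. This is the Boundedness Theorem, also called the perceptron cycling theorem. It was conjectured by Nilsson and by Beyer, and treated by Efron [5] and by Minsky and Papert [7]. Block and Levin [3] found a gap in the latter treatment and gave a complete proof. They establish two lemmas by an alternating induction on the dimension, using a finite covering of the sphere and a decomposition of the sequence into subchains.

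Later arguments rest on convex bodies. Amaldi and Hauser [2] generalized the theorem and made the bound effective, by means of intersections of Euclidean cylinders whose gauges obey a one-step estimate. Czerwiński, Dadush, Ergen, Ghosh, Lasota and Orlikowski [4] bound sequences that start at the origin by constructing an invariant body recursively, as a convex hull of pieces attached to the subspaces spanned by the vectors. Harks [6] treats rules that choose an approximately most violated inequality. He constructs an invariant polytope by cutting off faces to depths that depend on their dimension.

The proof below is related to all three. The sublevel sets of our function are intersections of cylinders, and the use of such sets is due to [2]. (We know that paper only from its abstract and the account in [6, §2], so the overlap may go further.) The spanned subspaces, the parameter $\delta$, and radii growing geometrically with the dimension all occur in [4]. In [6], too, a constraint is protected from harmful steps by one belonging to a different dimension.

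The simplification offered here is to *add* a constant to the squared distance from each subspace and take the maximum. The resulting function is given by one formula, and its monotonicity follows from two applications of the Pythagorean theorem. It differs from $\|x\|^2$ by a bounded amount, so the theorem follows at once for every starting point, with coefficient 1 on $\|A_1\|$. No result from the papers above is assumed.

**4. The fundamental lemma.** Let $\mathcal V$ be the finite family of subspaces spanned by subsets of $F$, including $\{0\}$, and set

$$\delta=\min\left\{\frac{\operatorname{dist}(\phi,V)}{\|\phi\|}\ :\ V\in\mathcal V,\ \phi\in F,\ \phi\notin V\right\}.$$

Then $0<\delta\le1$.

DEFINITION. Given $\beta>0$, put $r_k=\beta(3/\delta)^k$ for $k\ge0$, and

$$L(x)=\max_{V\in\mathcal V}\left\{\operatorname{dist}(x,V)^2+r_{\dim V}^2\right\}.$$

LEMMA 1. *If $y=x+\phi$, where $\phi\in F$ and $y\cdot\phi\le\beta\|\phi\|$, then $L(y)\le L(x)$.*

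PROOF. Let $V$ attain the maximum defining $L(y)$, and let $k=\dim V$. Write $y=p+q$ with $p\in V$ and $q\perp V$, and let $\psi$ be the component of $\phi$ orthogonal to $V$.

The term of $\{0\}$ in $L(y)$ does not exceed that of $V$; that is, $\|p\|^2+\|q\|^2+r_0^2\le\|q\|^2+r_k^2$. Hence $\|p\|\le r_k$, and since also $\beta\le r_k$,

$$q\cdot\psi=q\cdot\phi=y\cdot\phi-p\cdot\phi\le 2r_k\|\phi\|.\tag{3}$$

Suppose that $q\cdot\psi>0$. Then $\phi\notin V$, so $\|\psi\|\ge\delta\|\phi\|$, and $W=V+\mathbb R\phi=V+\mathbb R\psi$ is a member of $\mathcal V$ of dimension $k+1$. By (3),

$$\operatorname{dist}(y,V)^2-\operatorname{dist}(y,W)^2=\frac{(q\cdot\psi)^2}{\|\psi\|^2}\le\frac{4r_k^2}{\delta^2}<r_{k+1}^2-r_k^2.$$

Thus the term of $W$ exceeds that of $V$, which is impossible.

Therefore $q\cdot\psi\le0$. The component of $x$ orthogonal to $V$ is $q-\psi$, so

$$L(x)\ge\|q-\psi\|^2+r_k^2\ge\|q\|^2+r_k^2=L(y).\qquad\blacksquare$$

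**5. Boundedness Theorem.** Let $m\le n$ be the dimension of the span of $F$, and put

$$M=b\,(3/\delta)^m.$$

This constant depends on $F$ alone.

THEOREM 1. *Let $F$ be finite. Every sequence $A_1,\dots,A_j$ obeying* (2) *satisfies*

$$\|A_j\|^2\le\|A_1\|^2+M^2,\qquad\text{and hence}\qquad\|A_j\|\le\|A_1\|+M.$$

PROOF. Since $\{0\}\in\mathcal V$ and $\operatorname{dist}(x,V)\le\|x\|$ for every $V$,

$$\|x\|^2\le L(x)\le\|x\|^2+r_m^2.\tag{4}$$

Take $\beta=b$, so that $r_m=M$. By (2) we have $A_{i+1}\cdot\phi_i\le\|\phi_i\|^2\le b\|\phi_i\|$, so Lemma 1 applies to every step. Hence

$$\|A_j\|^2\le L(A_j)\le L(A_1)\le\|A_1\|^2+M^2.\qquad\blacksquare$$

Block and Levin also prove a stronger form of boundedness [3, Lemma 1]: a sequence whose norm never falls below its initial value stays within a bounded distance of its starting point. We obtain this by translating the sequence, and need the hypothesis only at the last term.

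THEOREM 2. *Let $F$ be finite. If $A_1,\dots,A_j$ obeys* (2) *and $\|A_j\|\ge\|A_1\|$, then $\|A_j-A_1\|\le 2M^2/b$.*

PROOF. Choose a vector $e$ of length $b$ with $e\cdot(A_j-A_1)=b\|A_j-A_1\|$. Since $(A_{i+1}+e)\cdot\phi_i\le2b\|\phi_i\|$, Lemma 1 applies to the sequence $A_i+e$ with $\beta=2b$. Now $r_m=2M$, and (4) gives $\|A_j+e\|^2\le\|A_1+e\|^2+4M^2$. On expanding,

$$2b\|A_j-A_1\|\le\|A_1\|^2-\|A_j\|^2+4M^2\le4M^2.\qquad\blacksquare$$

**6. Concluding remarks.** For $A_1\ne0$, Theorem 1 gives $\|A_j\|\le\|A_1\|+M^2/(2\|A_1\|)$. Thus $\|A_j\|<\|A_1\|+\epsilon$ whenever $\|A_1\|>M^2/(2\epsilon)$. This is the refinement due to Minsky and Papert that is discussed in [3, §6], now with an explicit threshold.

We have projected only onto subspaces spanned by members of $F$. The proofs therefore hold as written for a finite set $F$ in any real Hilbert space.

Neither $\mathcal V$ nor $\delta$ changes when positive multiples of members of $F$ are adjoined to $F$, so Lemma 1 holds for such multiples as well. In particular, both theorems remain true, with the same constants, for steps $t_i\phi_i$ with $0\le t_i\le1$. One also recovers the known fact [1] that successive orthogonal projections onto hyperplanes from a finite family stay bounded. For this, let $F$ consist of the unit normals, with both signs, and let $\beta$ exceed the distance of each hyperplane from the origin.

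The numbers $r_k$ were chosen for ease of checking. One may instead take $r_k=\beta\big((1+1/\delta)^k-1\big)$ and, in the proof of Lemma 1, choose $V$ of largest dimension among the maximizers. The right side of (3) becomes $(\beta+r_k)\|\phi\|=\delta(r_{k+1}-r_k)\|\phi\|$. Since $(r_{k+1}-r_k)^2\le r_{k+1}^2-r_k^2$, the assumption $q\cdot\psi>0$ would make $W$ a maximizer too, contrary to the choice of $V$. Both theorems therefore hold with

$$M=b\big((1+1/\delta)^m-1\big).$$

For unit vectors and $A_1=0$, this may be compared with the bound $(2/\delta)^{m-1}$ of [4]. We do not know whether the best constant must grow exponentially with $m$ for fixed $\delta$.
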